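# SPEED LIMITS FOR PASSIVE NETWORK FLOWS THAT SOLVE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how fast $N$ agents can solve a positive definite linear complementarity problem whose data are split additively among them. We study the flows that, like the one of Liang and Zeng, couple the local complementarity relations through a data-independent linear network that is passive with local storage. The network starts at rest, and it may have any order and vary with time. We prove that, at unit link gain, every such flow needs time at least $\kappa\sqrt H/400$ to reach accuracy $1/16$ on some normalized problem, already with two unknowns. Here $\kappa\ge2$ bounds the condition number, and $H\ge N-1$ is half the least maximal commute time of a reversible random walk on the graph. We also construct a passive flow that attains this bound up to a constant if the local matrices are positive semidefinite, and up to a factor $O(\log\kappa)$ in general. On regular expanders, for fixed $\kappa$ and accuracy, the optimal time is therefore $\Theta(\sqrt N)$, whereas linear equations need only $O(\log N)$.

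*Keywords:* linear complementarity problem, multi-agent network, passivity, lower bound, effective resistance

*Classification:* 90C33, 68W15, 93A14

## 1. INTRODUCTION

Continuous-time flows are a standard tool for distributed optimization [8, 20] and for solving equations over networks [18]. Many of them are designed by passivity [9, 11, 21]. The agents' monotone operators are put in feedback with a linear network, and the stored energy serves as a Lyapunov function.

Liang and Zeng [14] applied this approach to *linear complementarity problems* (LCPs). The matrix is a sum of private matrices, and only the sum has to be positive definite. Their convergence argument uses the Kalman–Yakubovich–Popov (KYP) lemma and gives no quantitative rate. They also argue that complementarity makes the problem harder than a linear equation. Two questions follow: how much faster can a flow of this kind be made, and what does complementarity cost?

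Known lower bounds do not answer them. Those for smooth optimization [17] and for strongly monotone variational inequalities [12] measure the time that information takes to cross the graph. They depend on the graph through its spectral gap, so they do not grow with $N$ on expanders. Alghunaim et al. [1] rule out dimension-independent linear rates for proximal gradient methods when the agents have different nonsmooth terms. For strongly convex costs with a common nonsmooth term, such as an orthant constraint, they obtain rates that again depend on the graph only through its spectrum.

In this paper, we show that passive flows obey a different law, governed by a commute time $H$ of the graph. For normalized problems with at least two unknowns, condition number at most $\kappa$ with $\kappa\ge2$, and accuracy $1/16$, we prove the following at unit link gain.

- On every connected graph, every flow with a linear, data-independent, passive coupling needs time $\Omega(\kappa\sqrt H)$ from rest. The same bound holds for the number of rounds of passive iterations, including distributed ADMM.
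- A new passive flow takes time $O(\kappa(\sqrt H+d\log\kappa))$, where $d\le\sqrt H$ is the diameter. The second term disappears if the private matrices are positive semidefinite.
- For fixed $\kappa$, the flow of [14] is polynomially slower than the optimum on cycles and on two- and three-dimensional tori, however it is tuned. On regular expanders, passive flows solve linear equations exponentially faster than LCPs.

The closest ideas come from quantum search. Our comparison of two trajectories is modelled on the hybrid argument of Bennett et al. [3]. Square roots of hitting times appear in Szegedy's algorithms [19], and Li [13] recently obtained lower bounds of this order for spatial search by electrostatic methods. Those results concern unitary evolutions and contain no condition number. Our systems are forced, dissipative and nonsmooth, and our proofs do not use them.

Section 2 defines the class of flows. Section 3 contains the lower bound and the matching algorithm, Section 4 evaluates them on particular graphs, and Section 5 concludes.

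## 2. PRELIMINARIES AND PROBLEM FORMULATION

This section introduces the graph parameter and the class of algorithms.

### 2.1. Notations and preliminaries

We write $|\cdot|$ for the Euclidean and spectral norms, $e_1,e_2$ for the first two unit vectors of $\mathbb R^n$, and $z^\pm$ for the componentwise positive and negative parts of $z$. For $v=col\{v_1,\dots,v_N\}$, let $|v|_N^2=\frac1N\sum_i|v_i|^2$. A vector of $\mathbb R^n$ is identified with the stack of its $N$ copies. The normal cone of $\mathbb R^n_+$ at $z\ge0$ is $\mathcal N(z)=\{v\le0\mid v^Tz=0\}$, and it is empty for other $z$. The letter $c$ denotes positive absolute constants.

Throughout, $\mathcal G=\{\mathcal V,\mathcal E\}$ is a connected undirected graph with $N\ge2$ nodes, diameter $d$, Laplacian $L$ and algebraic connectivity $\lambda_2(L)$. For edge weights $w\ge0$, the effective resistance $R_w(a,b)\in(0,\infty]$ between distinct nodes is given by
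$$\frac1{R_w(a,b)}=\min\Big\{\sum_{ij\in\mathcal E}w_{ij}(f_i-f_j)^2\ \Big|\ f:\mathcal V\to[0,1],\ f_a=0,\ f_b=1\Big\}.$$
Define
$$R(w)=\max_{a\ne b}R_w(a,b),\qquad H=\min\Big\{R(w)\ \Big|\ w\ge0,\ \sum_{l\in\mathcal E}w_l=1\Big\}.$$
The function $R$ is convex and lower semicontinuous, so the minimum exists. For weights of total one, $2R_w(a,b)$ is the commute time of the associated random walk [5].

Call $f:\mathcal V\to[0,1]$ a *profile* if it takes both values $0$ and $1$. By homogeneity, every $w\ge0$ admits a profile with
$$\sum_{ij\in\mathcal E}w_{ij}(f_i-f_j)^2\le\frac1H\sum_{l\in\mathcal E}w_l.\tag{1}$$

**Lemma 2.1.** We have $\max\{N-1,d^2\}\le H\le2|\mathcal E|/\lambda_2(L)$. If $\mathcal G$ is edge-transitive, then uniform weights attain $H$.

*Proof.* Let $w$ attain $H$. Foster's identity $\sum_{ij\in\mathcal E}w_{ij}R_w(i,j)=N-1$, see [15], gives $H\ge N-1$. The distance from one end of a diameter, divided by $d$, is a profile of energy at most $d^{-2}$, so $H\ge d^2$. With unit weights all resistances are at most $2/\lambda_2(L)$, which gives the upper bound. Finally, averaging $w$ over the automorphism group does not increase the convex function $R$. □

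### 2.2. Problem formulation

Agent $i$ holds $M_i\in\mathbb R^{n\times n}$ and $q_i\in\mathbb R^n$. With $M=\sum_iM_i$ and $q=\sum_iq_i$, the agents seek $z^*$ such that
$$z^*\ge0,\qquad Mz^*+q\ge0,\qquad z^{*T}(Mz^*+q)=0.$$
If $M$ is positive definite, then $z^*$ exists and is unique [7, Theorem 3.1.6]. Definiteness of $M$ or $M_i$ never includes symmetry here. Fix $n\ge2$ and $\kappa\ge2$, and put $\mu=1/\kappa$. An *instance* is a set of data satisfying the following quantitative form of the hypothesis of [14].

**Assumption 1.** $|M_i|\le1$ for all $i$, and $z^TMz\ge N\mu|z|^2$ for all $z$. Moreover, $\frac1N\sum_i|q_i|\le1$ and $|z^*|\le1$.

Any problem with positive definite $M$ satisfies this for some $\kappa$, after scaling the matrices by one factor and the vectors by another.

**Definition 2.2.** A *passive network flow* is a system
$$\dot\xi=A(t)\xi+B(t)u,\qquad x=C(t)\xi+D(t)u,\qquad\xi(0)=0,\tag{2}$$
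$$-u_i\in M_ix_i+q_i+\mathcal N(x_i),\qquad i\in\mathcal V,\tag{3}$$
where agent $i$ owns a block $\xi_i$ of any finite dimension, and:

- the coefficients are measurable, locally bounded and independent of the data, but may depend on $\mathcal G$, $n$, $\kappa$ and the desired accuracy;
- $B,C,D$ are block diagonal, and $A_{ij}=0$ for distinct nonadjacent $i,j$;
- the KYP inequality holds for all $t,\xi,u$:
$$\xi^T(A\xi+Bu)\le\tfrac1Nu^T(C\xi+Du).\tag{4}$$

A constant storage function $\sum_i\xi_i^TP_i\xi_i$ with $P_i\succ0$ reduces to (4) by local changes of coordinates. In a solution, $\xi$ is locally absolutely continuous, $x$ and $u$ are locally square integrable, and (2)–(3) hold almost everywhere.

Time can be rescaled, so we need a unit of speed. We restrict communication only. The flow has *link gain* $g$ if its off-diagonal blocks factor measurably as $A_{ij}=W_{ij}Z_{ij}$, where at all times and for all agents
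$$\sum_{i:\,ij\in\mathcal E}Z_{ij}^TZ_{ij}\preceq gI,\qquad\sum_{j:\,ij\in\mathcal E}W_{ij}W_{ij}^T\preceq gI.\tag{5}$$
Thus $Z_{ij}\xi_j$ is the message from $j$ to $i$, and (5) bounds the amplification in each transmitter and receiver. The local blocks $A_{ii},B,C,D$ may be arbitrarily large.

We call $T>0$ a *settling time at accuracy $\varepsilon$* on a class of instances if each of them has a solution on $[0,\infty)$ with $|x(t)-z^*|_N\le\varepsilon$ for almost all $t\ge T$. The product $gT$ is invariant under rescaling of time.

The flow of [14], with an extra parameter $\eta>0$ for the scale of the data, is (3) together with
$$\dot x=\eta u-\gamma(L\otimes I_n)x-(L\otimes I_n)\lambda,\qquad\dot\lambda=(L\otimes I_n)x,\qquad\gamma\ge0.\tag{6}$$
It satisfies Definition 2.2 with $\xi_i=col\{x_i,\lambda_i\}/\sqrt{\eta N}$. Its least link gain lies between $\sqrt{1+\gamma^2}$ and $1+\gamma$ times the maximum degree.

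## 3. MAIN RESULTS

We first prove the lower bound, and then design and analyze a flow that meets it.

### 3.1. Lower bound

The *reference instance* is $M_i=\mu I$, $q_i=-\mu e_2$, and its solution is $e_2$. We multiply its trajectory by a profile that vanishes at one agent. The result is almost a trajectory of a second instance, but it stays far from the solution of that instance. Only communication between agents with different profile values can correct this.

For a profile $f$, let $F$ be the operator that multiplies the block of agent $i$ by $f_i$.

**Lemma 3.1.** Let a passive network flow have settling time $T$ at accuracy $1/16$ on the instances with $M_1=\dots=M_N$. Let $(\phi,y,v)$ be the corresponding solution $(\xi,x,u)$ for the reference instance, and put $\tau=37T$. If a profile $f$ and a number $\beta\ge0$ satisfy
$$\int_0^\tau|(FA-AF)\phi|^2\,dt\le\beta^2\int_0^\tau|\phi|^2\,dt,\tag{7}$$
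then $\beta T\ge\kappa/400$.

*Proof.* Replacing $f$ by $1-f$ preserves (7), so assume that $\bar f=\frac1N\sum_if_i\ge\frac12$. Choose $a$ with $f_a=0$.

By (3), $2v_i^Ty_i=-2\mu(y_i-e_2)^Ty_i=\mu(1-|y_i|^2-|y_i-e_2|^2)$. Hence (4) gives
$$|\phi(t)|^2+\mu\int_0^t|y-e_2|_N^2\le\mu t.\tag{8}$$

Let $J=e_1e_2^T-e_2e_1^T$ and $M'=\mu I+\frac12J$. The second instance has $M_i=M'$ for all $i$, and
$$q_i=-\mu f_iM'e_2\quad(i\ne a),\qquad q_a=\tfrac N2e_2.$$
Its solution is $z^*=\frac12\bar fe_1$, because
$$M'z^*+\tfrac1Nq=\big(\tfrac12-\tfrac14\bar f-\mu^2\bar f\big)e_2\ge0.$$
Assumption 1 holds, since $|M'|$ and $\frac1N\sum_i|q_i|$ are at most $\mu+\frac12\le1$. Let $(\xi,x,u)$ be a solution for this instance that settles by time $T$.

Put $(\hat\xi,\hat x,\hat u)=(\mu F\phi,\mu Fy,\mu Fv)$. Since $B,C,D$ are block diagonal,
$$\dot{\hat\xi}=A\hat\xi+B\hat u+\mu(FA-AF)\phi,\qquad\hat x=C\hat\xi+D\hat u.\tag{9}$$
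Moreover, with $r_i=\frac12\mu f_iJ(y_i-e_2)$,
$$-\hat u_i+r_i\in M'\hat x_i+q_i+\mathcal N(\hat x_i).\tag{10}$$
If $f_i>0$, this follows on multiplying the reference inclusion by $\mu f_i$. If $f_i=0$, it reads $0\in q_i+\mathcal N(0)$, which holds because then $q_i\ge0$. Here complementarity is essential: the constraint at agent $a$ absorbs the large vector $q_a$.

From (3), (10) and the monotonicity of $\mathcal N$,
$$2(u_i-\hat u_i)^T(x_i-\hat x_i)\le-2\mu|x_i-\hat x_i|^2+2|r_i||x_i-\hat x_i|\le-\mu|x_i-\hat x_i|^2+\tfrac\mu4|y_i-e_2|^2.$$
Define $h=|(FA-AF)\phi|$ and
$$\Psi(t)=|\xi(t)-\hat\xi(t)|^2+\mu\int_0^t|x-\hat x|_N^2+\frac\mu4\int_t^\tau|y-e_2|_N^2.$$
Applying (4) to the difference of (2) and (9) yields $\dot\Psi\le2\mu h\sqrt\Psi$. Therefore
$$\sqrt{\Psi(\tau)}\le\sqrt{\Psi(0)}+\mu\int_0^\tau h.\tag{11}$$

For almost all $t\ge T$, the first coordinates of the $x_i$ have root mean square at least $\frac14-\frac1{16}$. Those of the $\hat x_i$ have root mean square at most $\mu/16\le\frac1{32}$. Thus $|x-\hat x|_N\ge\frac5{32}$, and $\sqrt{\Psi(\tau)}\ge\frac{15}{16}\sqrt{\mu T}$. On the other hand, (8) and the settling of $y$ give
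$$\Psi(0)\le\tfrac\mu4\big(T+\tfrac{36}{256}T\big)\le0.535^2\mu T.$$
By (11), the Cauchy–Schwarz inequality, (7) and (8),
$$0.4\sqrt{\mu T}\le\mu\int_0^\tau h\le\mu\beta\sqrt{\tau\cdot\mu\tau^2/2}\le160\,\mu\beta T\sqrt{\mu T}.\tag{12}$$
This is the assertion. □

We now choose the profile according to the traffic that the reference trajectory puts on each edge.

**Theorem 3.2.** Let $n\ge2$ and $\kappa\ge2$. Suppose that a passive network flow with link gain $g$ has settling time $T$ at accuracy $1/16$, even just on the instances with $M_1=\dots=M_N$. Then
$$gT\ \ge\ \frac{\kappa\sqrt H}{400}\ \ge\ \frac{\kappa\sqrt{N-1}}{400}.$$

*Proof.* With $\phi$ and $\tau$ as in Lemma 3.1, set
$$w_{ij}=\int_0^\tau\big(|Z_{ij}\phi_j|^2+|Z_{ji}\phi_i|^2\big)\,dt.$$
The first bound in (5) gives $\sum_lw_l\le g\int_0^\tau|\phi|^2$. Take a profile satisfying (1). Block $i$ of $(FA-AF)\phi$ equals $\sum_jW_{ij}(f_i-f_j)Z_{ij}\phi_j$. Hence the second bound in (5) gives
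$$\int_0^\tau|(FA-AF)\phi|^2\le g\sum_{ij\in\mathcal E}w_{ij}(f_i-f_j)^2\le\frac{g^2}H\int_0^\tau|\phi|^2.$$
Lemmas 3.1 and 2.1 finish the proof. □

The flow of [14] obeys a further bound.

**Corollary 3.3.** For all $\eta>0$ and $\gamma\ge0$, every settling time of (6) as in Theorem 3.2 satisfies $gT\ge\kappa/(400\lambda_2(L))$.

*Proof.* The reference trajectory is unique by monotonicity. It is $x_i=(1-\exp(-\eta\mu t))e_2$, $\lambda=0$. Thus $A\phi=0$ and $|AF\phi|=\sqrt{1+\gamma^2}\,|Lf|_N|\phi|$. Let $\varphi$ be an eigenvector for $\lambda_2(L)$, and put $f=(\varphi-\min\varphi)/(\max\varphi-\min\varphi)$. Since $\varphi$ has mean zero, $|(Lf)_i|\le\lambda_2(L)$ for all $i$. Hence (7) holds with $\beta=g\lambda_2(L)$. □

The argument also counts rounds. A *passive iteration* consists of (3) and
$$\xi'=A'\xi+Bu,\qquad x=C\xi+Du,\qquad\xi(t+1)=A\xi'(t),\qquad\xi(0)=0.$$
Its coefficients may vary with $t$ but are independent of the data. The matrices $A',B,C,D$ are block diagonal, and $|\xi'|^2-|\xi|^2\le\frac2Nu^Tx$ for all $\xi,u$. The exchange matrix $A$ respects the graph, has $|A|\le1$, and has link gain $g$ in the sense of (5). One can always take $g$ to be the maximum degree.

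**Corollary 3.4.** If a passive iteration settles to accuracy $1/16$ after $T\ge1$ rounds on the instances of Theorem 3.2, then $gT\ge\kappa\sqrt H/500$.

*Proof.* Repeat the proofs of Lemma 3.1 and Theorem 3.2, with integrals replaced by sums over half-open integer intervals. Define $h$ and $w$ using $\phi'$ in place of $\phi$. Then (8) persists, and $|\phi'(t)|^2\le\mu(t+1)$. Neither the local step nor multiplication by $A$ increases $\Psi$. The defect $\mu(FA-AF)\phi'$ increases $\sqrt\Psi$ by at most $\mu h$, so (11) persists too. In (12), $\tau^2/2$ becomes $\tau(\tau+1)/2$, and $160$ becomes $162$. □

An example is the relaxed distributed ADMM in its edge form [2], started at zero, with any data-independent penalties $k_{ij}=k_{ji}>0$ and relaxation $0<\vartheta\le1$:
$$u_i=\sum_j(k_{ij}x_i-s_{ij}),\qquad s_{ij}(t+1)=(1-\vartheta)s_{ij}+\vartheta(2k_{ij}x_j-s_{ji}).$$
Its local step replaces $s_{ij}$ by the pair $\sqrt{1-\vartheta}\,s_{ij}$, $\sqrt\vartheta\,(2k_{ij}x_i-s_{ij})$. After these registers are divided by $\sqrt{2\vartheta Nk_{ij}}$, the energy condition holds with equality. The exchange is then a contraction with $g=1$. So this method needs at least $\kappa\sqrt{N-1}/500$ rounds, even on the complete graph.

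### 3.2. Distributed algorithm

Take weights $w$ of total one with connected support. Discard the edges of weight zero, and orient the others. Define
$$m_i=\frac1{2N}+\frac14\sum_{l\ni i}w_l,\qquad\text{so that}\quad\sum_im_i=1.$$
For $\mathbb R^n$-valued functions $v$ on the nodes and $p$ on the edges, put
$$\|v\|^2=\sum_im_i|v_i|^2,\qquad\|p\|^2=\sum_lw_l|p_l|^2,\qquad\bar v=\sum_im_iv_i,\qquad v_\perp=v-\bar v.$$
Write $mv=col\{m_iv_i\}$ and $(\nabla v)_{ij}=v_i-v_j$. Define $\nabla^*$ by $\sum_iv_i^T(\nabla^*p)_i=\sum_lw_lp_l^T(\nabla v)_l$. Let $P=P(w)$ be the least constant such that $\|v_\perp\|^2\le P\|\nabla v\|^2$ for all $v$.

We take $K=\lceil2\log_2\kappa\rceil+9$ in general, and $K=1$ for the class of instances with positive semidefinite $M_i$. Choose $\rho$ with
$$\rho\ge300K\sqrt P,\qquad\rho\ge\sqrt{R(w)}.\tag{13}$$
For $1\le k\le K$, set
$$\rho_k=\rho\max\{2^{-(k-1)/2},1/K\},\qquad\alpha_k=2^{k-1}\mu/\rho,\qquad\theta_k=\rho_k\alpha_k.$$
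Then $\sum_k\rho_k\le5\rho$, $\rho_k\ge300\sqrt P$, $\theta_1=\mu$ and $\sqrt2\le\theta_k/\theta_{k-1}\le2$. In the general case, $\theta_K\ge16$.

The algorithm is (3) together with
$$\begin{cases}m\big(\rho\dot x+\sum_k\rho_k\dot y^k\big)=\frac1Nu-\nabla^*\big(\rho p+\sum_k\rho_kp^k\big),\\ \dot p=\nabla x,\\ \dot y^k=\alpha_k(x-y^k),\qquad\dot p^k=\nabla x-\alpha_kp^k,\qquad1\le k\le K,\end{cases}\tag{14}$$
with all states initially zero. Each edge variable is stored at the tail of its edge.

The integrator $p$ enforces consensus. It uses the incidence operator in place of $L$, a change that also speeds up quantum search on lattices [6]. Passive filters have been added to primal-dual flows before [21]. Here each pair $(y^k,p^k)$ supplies damping in one octave of frequencies, and together they replace the large gain $\gamma$ of [14].

**Lemma 3.5.** Algorithm (14) is a passive network flow with link gain $6$. It has a unique solution for every instance.

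*Proof.* Let $\xi$ consist of $X_i=\sqrt{\rho m_i}\,x_i$, the vectors $\sqrt{\rho_km_i}\,y_i^k$, and $Y_l=\sqrt{w_l}\,col\{\sqrt\rho\,p_l,\sqrt{\rho_1}\,p^1_l,\dots,\sqrt{\rho_K}\,p^K_l\}$. Direct differentiation gives
$$\tfrac12\tfrac d{dt}|\xi|^2=\tfrac1Nu^Tx-\sum_k\Delta_k,\qquad\Delta_k=\theta_k\big(\|x-y^k\|^2+\|p^k\|^2\big),\tag{15}$$
which proves (4).

Let $\pi=col\{1,\sqrt{\rho_1/\rho},\dots,\sqrt{\rho_K/\rho}\}\otimes I_n$. For an edge $l$ with tail $i$ and head $j$, the only nonlocal terms are $-\sqrt{w_l/m_j}\,\pi X_j$ in $\dot Y_l$ and $\sqrt{w_l/m_j}\,\pi^TY_l$ in $\dot X_j$. Let $j$ send $\sqrt{w_l/m_j}\,X_j$, and let $i$ send $\pi^TY_l$. The sums in (5) are then block diagonal. Their blocks are bounded by $\sum_{l\ni j}w_l/m_j\le4$ or by $|\pi|^2\le6$.

Finally, $-\dot\xi$ lies in the sum of an affine map of $\xi$ and the normal cone of $\{\xi\mid X\ge0\}$. A Lipschitz perturbation of a maximal monotone inclusion has a unique global, locally Lipschitz solution from each point of its domain [4, Chapter III]. □

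### 3.3. Convergence analysis

Fix an instance, and define
$$\omega_i(p)=\tfrac1N(M_iz^*+q_i)+\rho(\nabla^*p)_i,\qquad\mathcal P=\{p\mid\omega(p)\ge0\}.$$
We have $\sum_i\omega_i(p)=\frac1N(Mz^*+q)$. For $p\in\mathcal P$, the nonnegative numbers $z^{*T}\omega_i(p)$ therefore sum to zero, so all of them vanish.

We first prove an error bound of Hoffman type [10] with an explicit constant. Let $\psi(\sigma)$ be the distance from $\sigma$ to $\mathbb R_+^{nN}$ in the norm
$$\|\sigma\|_*=\min\{\|v\|+\|s\|\mid\sigma=mv+\rho\nabla^*s\}.$$

**Lemma 3.6.** The set $\mathcal P$ is nonempty, and for every $p$,
$$\operatorname{dist}(p,\mathcal P)=\psi(\omega(p))\le\sum_i|\omega_i(p)^-|.$$

*Proof.* The unit current from $a$ to $b$ gives a scalar edge function $s^{ab}$ with $\nabla^*s^{ab}=1_a-1_b$ and $\|s^{ab}\|^2=R_w(a,b)\le\rho^2$. Let $(t_i)$ be one coordinate of $\omega(p)$, and put $t_\pm=\sum_it_i^\pm$. Then $t_-\le t_+$. If $t_->0$, take $s=\sum_{a,b}t_a^-t_b^+s^{ab}/t_+$. Then
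$$t_i+(\nabla^*s)_i=(1-t_-/t_+)t_i^+\ge0,\qquad\|s\|\le\rho t_-.$$
Adding $s/\rho$ in each such coordinate moves $p$ into $\mathcal P$. The distance moved is at most $|\sum_i\omega_i(p)^-|\le\sum_i|\omega_i(p)^-|$.

Now let $\omega(p)=\nu+mv+\rho\nabla^*s$ with $\nu\ge0$. Then $\sum_i|\omega_i(p-s)^-|\le\sum_im_i|v_i|\le\|v\|$, so $\operatorname{dist}(p,\mathcal P)\le\|s\|+\|v\|$. Thus $\operatorname{dist}(p,\mathcal P)\le\psi(\omega(p))$. The reverse inequality follows from $\omega(p)=\omega(p^*)+\rho\nabla^*(p-p^*)$ for $p^*\in\mathcal P$. □

Put $\tilde x=x-z^*$ and $\tilde y^k=y^k-z^*$, and define
$$E=\frac\rho2\big(\|\tilde x\|^2+\operatorname{dist}(p,\mathcal P)^2\big)+\frac12\sum_k\rho_kG_k,\qquad G_k=\|\tilde y^k\|^2+\|p^k\|^2,$$
$$\Delta=\mu|\bar x-z^*|^2+\sum_k\Delta_k,\qquad\chi=\sqrt{\Delta/\mu}.$$
The functions $\nabla y^k$ and $\alpha_kp^k$ solve the same linear equation from zero, so they coincide. Hence
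$$\|\tilde y^k_\perp\|\le\sqrt P\alpha_k\|p^k\|\le\frac{\theta_k\|p^k\|}{300}\le\frac{\sqrt{\theta_k\Delta_k}}{300}.\tag{16}$$
Also $\|x-y^k\|\le\sqrt{\Delta_k/\theta_k}$. With $k=1$, these bounds give $\|\tilde x_\perp\|\le2\sqrt{\Delta_1/\mu}$. Consequently,
$$\|\tilde x\|\le2\chi,\qquad\|\tilde y^k\|\le3\chi,\qquad\|p^k\|\le\chi.\tag{17}$$

The energy $E$ need not decrease when the $M_i$ are indefinite. The next lemma corrects it.

**Lemma 3.7.** Along the solution, there is a locally absolutely continuous function $V$ with $E/2\le V\le5E$ and $\dot V\le-\Delta/4$ almost everywhere.

*Proof.* By (3), $\frac1Nu_i=\nu_i-\frac1N(M_ix_i+q_i)$, where $\nu_i\ge0$ and $\nu_i^Tx_i=0$. Let $p^*$ be the projection of $p$ onto $\mathcal P$, so that the gradient of $\frac12\operatorname{dist}(p,\mathcal P)^2$ is $p-p^*$. We have
$$\tilde x_i^T(\nu_i-\omega_i(p^*))=-z^{*T}\nu_i-x_i^T\omega_i(p^*)\le0.$$
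The computation of (15) in the shifted variables therefore gives
$$\dot E\le-\mathcal M(\tilde x)-\sum_k\Delta_k,\qquad\mathcal M(v)=\frac1N\sum_iv_i^TM_iv_i.\tag{18}$$
We take $V=E+S$, with $S$ defined separately in the two cases.

*General case.* Consider the quadratic form $Q(v)=\mathcal M(v)-\mathcal M(\bar v)$. Assumption 1 and $1/N\le2m_i$ give
$$|Q(v)|\le4\|v\|\|v_\perp\|,\qquad\dot E\le-\Delta-Q(\tilde x).$$
Put $h^k=2\tilde y^{k-1}-\tilde y^k$ and
$$S=\frac{Q(\tilde y^K)}{\alpha_K}+\sum_{k=2}^K\frac{Q(h^k)}{\alpha_k}.$$
Since $\alpha_k=2\alpha_{k-1}$, we have $\dot h^k=\alpha_k(y^k-y^{k-1})$. Expanding the quadratic form gives
$$\alpha_K^{-1}\tfrac d{dt}Q(\tilde y^K)=Q(\tilde x)-Q(\tilde y^K)-Q(x-y^K),$$
$$\alpha_k^{-1}\tfrac d{dt}Q(h^k)=Q(\tilde y^k)-Q(\tilde y^{k-1})-3Q(y^k-y^{k-1}).$$
These identities telescope, so
$$\dot V\le-\Delta-Q(\tilde y^1)-3\sum_{k=2}^KQ(y^k-y^{k-1})-Q(x-y^K).$$
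By (16) and (17), $|Q(\tilde y^1)|\le12\Delta/300$. Since $\theta_K\ge16$, we have $|Q(x-y^K)|\le\Delta/4$. With $b_k=\sqrt{\Delta_k}+\sqrt{\Delta_{k-1}}$,
$$|Q(y^k-y^{k-1})|\le4\cdot\frac{b_k}{\sqrt{\theta_{k-1}}}\cdot\frac{\sqrt{\theta_k}\,b_k}{300}\le\frac{12}{300}(\Delta_k+\Delta_{k-1}).$$
Hence $\dot V\le-(1-\frac{84}{300}-\frac14)\Delta\le-\Delta/4$.

To bound $S$, note that $\nabla h^k=\alpha_k(p^{k-1}-p^k)$. Thus
$$|Q(h^k)|/\alpha_k\le4\sqrt P\,\|h^k\|\|p^{k-1}-p^k\|\le2\sqrt{10P}\,(G_{k-1}+G_k).$$
Likewise $|Q(\tilde y^K)|/\alpha_K\le2\sqrt P\,G_K$. Therefore $|S|\le13\sqrt P\sum_kG_k\le E/2$.

*Semidefinite case, $K=1$.* Now $\mathcal M$ is a nonnegative quadratic form. Let $\Pi v\in\mathbb R^n$ be the unique minimizer of $z\mapsto\mathcal M(v-z)$. The map $\Pi$ is linear, fixes constants, and satisfies
$$\mu|\Pi v|^2\le\mathcal M(\Pi v)\le\mathcal M(v)\le2\|v\|^2.$$
By (16), $|\Pi\tilde y^1_\perp|\le\|p^1\|$. So $S=\rho|\Pi\tilde y^1|^2$ satisfies $0\le S\le2\rho G_1\le4E$. Moreover,
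$$\dot S=2\mu(\Pi\tilde y^1)^T(\Pi\tilde x-\Pi\tilde y^1)\le\mathcal M(\tilde x)-\mu|\Pi\tilde y^1|^2.$$
With (18), this gives $\dot V\le-\mu|\Pi\tilde y^1|^2-\Delta_1$. Finally, $|\bar x-z^*|\le|\Pi\tilde y^1|+\|p^1\|+\|x-y^1\|$, whence $\Delta\le4(\mu|\Pi\tilde y^1|^2+\Delta_1)$. □

The dissipation $\Delta$ controls every term of $E$ except the one containing $p$. Lemma 3.6 supplies the missing control.

**Theorem 3.8.** Under Assumption 1, with the parameters of Section 3.2, the solution of (14) satisfies
$$|x(t)-z^*|_N\le c\exp\big(-t/(c\kappa\rho)\big),\qquad t\ge0.$$

*Proof.* Put $\hat y=\tilde x+\sum_k(\rho_k/\rho)\tilde y^k$ and $\hat p=\sum_k(\rho_k/\rho)p^k$. By (17), $\|\hat y\|\le17\chi$ and $\|\hat p\|\le5\chi$. The first line of (14) reads
$$\rho m\dot{\hat y}=\nu-\omega(p)-\tfrac1Ncol\{M_i\tilde x_i\}-\rho\nabla^*\hat p.$$
Define $\sigma=\omega(p-p^1)+\mu m\hat y$. Since $\frac d{dt}(p-p^1)=\alpha_1p^1$ and $\mu=\alpha_1\rho$,
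$$\dot\sigma=\alpha_1(\nu-\sigma+\zeta),\qquad\zeta=\mu m\hat y-\tfrac1Ncol\{M_i\tilde x_i\}-\rho\nabla^*\hat p.$$
Here $\|\zeta\|_*\le\mu\|\hat y\|+2\|\tilde x\|+\|\hat p\|\le18\chi$.

Let $\delta=\psi(\sigma)$. The function $\psi$ is sublinear, vanishes at $\nu\ge0$, and is bounded by $\|\cdot\|_*$. For almost all $t$, we may apply it to
$$\sigma(t+s)=(1-\alpha_1s)\sigma(t)+\alpha_1s(\nu+\zeta)+o(s),\qquad s\downarrow0.$$
This gives $\dot\delta\le\alpha_1(18\chi-\delta)$, and hence $\frac d{dt}(\rho\delta^2)\le324\Delta-\mu\delta^2$. By Lemma 3.7, the function $U=V+\rho\delta^2/2000$ satisfies
$$\dot U\le-\mu(\chi^2+\delta^2)/2000.$$
By Lemma 3.6,
$$\operatorname{dist}(p,\mathcal P)\le\|p^1\|+\psi(\omega(p-p^1))\le\|p^1\|+\delta+\mu\|\hat y\|\le\delta+10\chi.$$
Together with (17), this gives $U\le c\rho(\chi^2+\delta^2)$. Thus $\dot U\le-U/(c\kappa\rho)$.

It remains to bound $U(0)$. Put $\ell_0=\operatorname{dist}(0,\mathcal P)$. Lemma 3.6 gives $\delta(0)\le\ell_0+3$, so
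$$U(0)\le c\rho(1+\ell_0^2).\tag{19}$$
It also gives $\ell_0\le\frac1N\sum_i|M_iz^*+q_i|\le2$. The claim follows from $U\ge\rho\|\tilde x\|^2/4\ge\rho|\tilde x|_N^2/8$. □

Next we choose the weights. The subtree weighting below is of the kind used for fastest mixing chains in [16].

**Theorem 3.9.** For every connected graph and all $n\ge2$, $\kappa\ge2$, there is a time-invariant passive network flow with link gain $6$ that has, on all instances and at every accuracy $\varepsilon\le1/16$, a settling time
$$T\le c\,\kappa\big(\sqrt H+d\log\kappa\big)\log(1/\varepsilon).$$
On the instances with positive semidefinite $M_i$, such a flow achieves $T\le c\,\kappa\sqrt H\log(1/\varepsilon)$.

*Proof.* Let $w^*$ attain $H$, with node weights $m^*$. Take a breadth-first spanning tree with root $o$. For a tree edge $l$, let $\mathcal V_l$ be the set of nodes whose path to $o$ uses $l$. Put $w'_l=m^*(\mathcal V_l)/\Lambda$, where $\Lambda=\sum_lm^*(\mathcal V_l)\le d$, and put $w'=0$ off the tree. Let $w=(w^*+w')/2$. Then $R(w)\le2H$.

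The tree edges meeting $\mathcal V_l$ have total $w'$-weight at most $dw'_l$, because each node lies in at most $d$ of the sets $\mathcal V_{l'}$. Hence
$$m(\mathcal V_l)\le m^*(\mathcal V_l)+\tfrac14dw'_l\le3dw_l.$$
The Cauchy–Schwarz inequality along the tree paths gives
$$\|v_\perp\|^2\le\sum_im_i|v_i-v_o|^2\le d\sum_lm(\mathcal V_l)|(\nabla v)_l|^2\le3d^2\|\nabla v\|^2.$$
So (13) holds with some $\rho\le c(\sqrt H+Kd)$. Apply Lemma 3.5 and Theorem 3.8, using $d\le\sqrt H$ when $K=1$. □

### 3.4. Linear equations

Deleting $\mathcal N$ from (3) gives flows for the equation $Mz^*+q=0$. The resistance condition in (13) then becomes unnecessary.

**Theorem 3.10.** Consider the linear equation, normalized as in Assumption 1. If $\rho\ge300K\sqrt P$, then (14) satisfies
$$|x(t)-z^*|_N\le c\sqrt N\exp\big(-t/(c\kappa\rho)\big).$$

*Proof.* In Section 3.3, take $\nu=0$, $\mathcal P=\{p\mid\omega(p)=0\}$ and $\psi=\|\cdot\|_*$. Suppose that $\omega(p)=mv+\rho\nabla^*s$. Then $\bar v=0$, so $\nabla^*\nabla\varphi=mv$ has a solution. It satisfies $\|\nabla\varphi\|^2\le\|\varphi_\perp\|\|v\|$, whence $\|\nabla\varphi\|\le\sqrt P\|v\|\le\rho\|v\|$. Since $p-s-\nabla\varphi/\rho\in\mathcal P$, the set $\mathcal P$ is nonempty and the equality in Lemma 3.6 holds again.

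The analysis up to (19) uses only these two facts from that lemma. To finish, take $v_i=\omega_i(0)/m_i$, which gives
$$\ell_0^2\le\|v\|^2\le\frac2N\sum_i|M_iz^*+q_i|^2\le8N.\qquad\square$$

Three comments delimit these results.

- At fixed accuracy, Theorems 3.2 and 3.9 match up to a constant if the $M_i$ are positive semidefinite or if $d\log\kappa\le\sqrt H$. Otherwise they differ by at most $O(\log\kappa)$.
- Theorem 3.2 limits the passive design, and does not apply to all distributed algorithms. The agents could, for example, flood their data through the network. The methods of [1] for strongly convex costs also avoid the factor $\sqrt N$.
- Algorithm (14) runs on local data and neighbor messages, but its coefficients are designed in advance from $\mathcal G$ and $\kappa$.

## 4. EXAMPLES

We now fix $\kappa\ge2$ and the accuracy $1/16$, and let the network grow.

First, consider $r$-regular graphs with $\lambda_2(L)/r$ bounded below. They include complete graphs and regular expanders. Lemma 2.1 gives $H=\Theta(N)$, so the optimal value of $gT$ for LCPs is $\Theta(\sqrt N)$. Uniform weights give $m_i=1/N$ and $P=r/(2\lambda_2(L))$. By Theorem 3.10, linear equations are solved with $gT=O(\log N)$. The orthant constraint alone thus causes an exponential gap, although all agents share it.

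Next, consider the torus of fixed dimension $s$ and side $\ell\ge3$, so that $N=\ell^s$. It is edge-transitive. With unit weights, its largest resistance has order $\ell$ for $s=1$, order $\log\ell$ for $s=2$, and order $1$ for $s\ge3$, see [5]. Lemma 2.1 then determines the order of $H$. Also $\lambda_2(L)=2-2\cos(2\pi/\ell)$, so Corollary 3.3 gives $gT=\Omega(\ell^2)$ for the flow (6). Table 1 collects the outcome.

| Graph | Best passive flow | Flow (6), any $\eta,\gamma$ |
|---|---|---|
| Cycle | $\Theta(N)$ | $\Omega(N^2)$ |
| Torus, $s=2$ | $\Theta(\sqrt{N\log N})$ | $\Omega(N)$ |
| Torus, $s=3$ | $\Theta(\sqrt N)$ | $\Omega(N^{2/3})$ |
| Regular expander or complete graph | $\Theta(\sqrt N)$ | $\Omega(\sqrt N)$ |

**Tab. 1.** Worst-case value of $gT$ for LCPs.

## 5. CONCLUSIONS

For linear, data-independent, passive network flows started at rest, the optimal time to solve normalized positive definite LCPs to fixed accuracy has been located on every connected graph. At unit link gain it has order $\kappa\sqrt H$ when the private matrices are positive semidefinite, and it is within a factor $O(\log\kappa)$ of this for arbitrary decompositions. We have not determined whether the term $d\log\kappa$ in Theorem 3.9 is necessary, or whether the full factor $\log(1/\varepsilon)$ is.

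## REFERENCES

[1] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed: Decentralized proximal gradient algorithms with linear convergence rates. IEEE Trans. Automat. Control *66* (2021). arXiv:1909.06479.

[2] N. Bastianello, R. Carli, L. Schenato, and M. Todescato: Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence. IEEE Trans. Automat. Control *66* (2021).

[3] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani: Strengths and weaknesses of quantum computing. SIAM J. Comput. *26* (1997), 1510–1523.

[4] H. Brézis: Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert. North-Holland, Amsterdam 1973.

[5] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari: The electrical resistance of a graph captures its commute and cover times. Comput. Complexity *6* (1996), 312–340.

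[6] A. M. Childs and J. Goldstone: Spatial search and the Dirac equation. Phys. Rev. A *70* (2004), 042312.

[7] R. W. Cottle, J.-S. Pang, and R. E. Stone: The Linear Complementarity Problem. SIAM, Philadelphia 2009.

[8] B. Gharesifard and J. Cortés: Distributed continuous-time convex optimization on weight-balanced digraphs. IEEE Trans. Automat. Control *59* (2014), 781–786.

[9] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li: Passivity-based distributed optimization with communication delays using PI consensus algorithm. IEEE Trans. Automat. Control *63* (2018).

[10] A. J. Hoffman: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards *49* (1952), 263–265.

[11] P. Jane-Soneira, C. Muller, F. Strehle, and S. Hohmann: Passivity-based local design conditions for global optimality in distributed convex optimization. arXiv:2503.09854, 2025.

[12] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, and A. Gasnikov: Optimal algorithms for decentralized stochastic variational inequalities. In: Advances in Neural Information Processing Systems 35, 2022.

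[13] W. Li: Electrostatic limits on quantum spatial search. arXiv:2610.23560, 2026.

[14] S. Liang and X. Zeng: Multi-agent network flows that solve linear complementarity problems. Kybernetika *54* (2018), 542–556.

[15] R. Lyons and Y. Peres: Probability on Trees and Networks. Cambridge University Press, New York 2016.

[16] S. Olesker-Taylor and L. Zanetti: Geometric bounds on the fastest mixing Markov chain. Probab. Theory Related Fields *188* (2024).

[17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié: Optimal algorithms for smooth and strongly convex distributed optimization in networks. In: Proc. International Conference on Machine Learning, 2017.

[18] G. Shi, B. D. O. Anderson, and U. Helmke: Network flows that solve linear equations. IEEE Trans. Automat. Control *62* (2017), 2659–2674.

[19] M. Szegedy: Quantum speed-up of Markov chain based algorithms. In: Proc. 45th IEEE Symposium on Foundations of Computer Science, 2004, pp. 32–41.

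[20] J. Wang and N. Elia: A control perspective for centralized and distributed convex optimization. In: Proc. 50th IEEE Conference on Decision and Control, 2011.

[21] S. Yamashita, T. Hatanaka, J. Yamauchi, and M. Fujita: Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions. Automatica *112* (2020), 108712.
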